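# Uniformly Random Districts Are Geographically Local: Seat Shares on Hexagonal Maps with Many Districts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Enacted redistricting plans are often evaluated against plans drawn uniformly from all contiguous, equal-population alternatives. No efficient sampler for this distribution is known, and little has been proved about the electoral outcomes it produces. Its districts have very long boundaries, which suggests that they wander across the state. We show that, with many districts, they do not. Consider a rhombus of $N$ hexagonal precincts with comparable populations, divided into $k$ districts that contain $B=N/k$ precincts on average. A district can have diameter of order $B$, but we prove that the average diameter in a uniformly random plan is at most $B^{3/4+o(1)}$ with overwhelming probability. This determines the seat share when $k\ge N^{1/3+\varepsilon}$, district populations are nearly equal, and partisanship varies continuously. Outside an event of probability $\exp(-k^{2-\varepsilon})$, a party's share of seats is close to the share of the population living where it leads. The answer is the same under a Fryer–Holden compactness requirement of any strength. The proof compares stretched districts with long branches of a random spanning forest.

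**Keywords:** contiguity, compactness, ensemble analysis, large deviations, polymer melts, spanning forests

## 1 Introduction

Claims of gerrymandering are comparative. A plan is suspect when it gives a party many more seats than most lawful plans would. Fifield *et al.* (2017) made this precise by taking as a benchmark the uniform distribution on contiguous plans that satisfy population and compactness constraints. They proposed a Markov chain for sampling it, with the goal of learning the distribution of electoral outcomes and how legal constraints change it. They left open whether this can be done for states with many districts.

Later work has mostly exposed obstacles. Uniform sampling is intractable on general planar graphs, and local chains can mix exponentially slowly (Najt *et al.*, 2019; Frieze and Pegden, 2023). Uniformly random districts also have long, convoluted boundaries (DeFord *et al.*, 2021; Donnay and Kahle, 2023). Partly for these reasons, practice has moved toward distributions that favor compact shapes.

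Elections, however, depend on where a district's voters live, and perimeter says little about that. A convoluted district that stays in one region votes like that region. One that crosses the state may vote like the state as a whole. The two possibilities give very different seat counts. To our knowledge, no earlier theorem decides between them for the uniform distribution on a two-dimensional map, except when districts are too small to cross it.

In Section 2, we address this question on maps of hexagonal precincts with comparable populations. We show that uniformly random districts of $B$ precincts have average diameter at most $B^{3/4+o(1)}$, even when populations must be equal to within one precinct. We also count plans up to a lower-order error in the exponent.

In Section 3, we derive the seat share without simulation. The result requires at least $N^{1/3+\varepsilon}$ districts of nearly equal population, and partisanship that varies continuously over the state. In this regime, the compactness requirement used by Fifield *et al.* has no first-order effect on the benchmark. Section 4 lists what remains open. In particular, we do not obtain a sampler, and we do not expect the exponent $3/4$ to be sharp. Proofs are in the Supplementary Appendix.

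## 2 The Geometry of Uniformly Random Plans

In this section, we define the model and state the main theorem. We then give the counting estimates behind it, outline their proof, and compare them with earlier results.

### 2.1 Redistricting on a Hexagonal Map

Precincts are points of $\mathbb Z^2$. The neighbors of $(i,j)$ are $(i\pm1,j)$, $(i,j\pm1)$, $(i+1,j-1)$ and $(i-1,j+1)$. This is the adjacency graph of the tiling by regular hexagons. We write $d$ for its graph distance, which is comparable to Euclidean distance.

The state is $\{1,\dots,n\}^2$, with $N=n^2$ precincts. Precinct $v$ has an arbitrary population $p_v\in[1,W]$, where $W$ is fixed. A *plan* is an unordered partition $\mathbf v=\{V_1,\dots,V_k\}$ of the state into connected districts. Put $B=N/k$ and $\bar p=\sum_v p_v/k$.

A plan is *balanced* if every district population differs from $\bar p$ by less than $W$. When $W=1$ and $k$ divides $N$, this means exact equality. Our main quantity is the average diameter

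$$
D(\mathbf v)=\frac1k\sum_{i=1}^k\max_{v,w\in V_i}d(v,w).
$$

Distances here are measured across the map, and shortest paths may leave the district.

### 2.2 The Locality Theorem

**Theorem 1.** *For every $W\ge1$ and $\varepsilon\in(0,1/2]$ there is $B_0$ with the following property. Suppose that $B\ge B_0$, and let $\mathbf v$ be uniform on a nonempty set of $k$-district plans that contains all balanced ones. Then for every $t\ge B^{3/4+\varepsilon}$,*

$$
\Pr\big(D(\mathbf v)\ge t\big)\le\exp\Big(-\frac{k\,t^2}{B^{1+\varepsilon}}\Big).
$$

We make three remarks. First, the theorem covers every population tolerance from one precinct upward, including no constraint at all. Second, balanced plans always have $D$ of order at least $B^{1/2}$, while contiguity alone gives only $D\le B$. Third, the bound is far below the width of the state once $k\ge N^{1/3+\varepsilon}$.

### 2.3 Counting Plans

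Theorem 1 is a consequence of the following estimates.

**Theorem 2.** *There is an absolute constant $f\in[\frac12\log2,\log2]$ such that, for every $W\ge 1$ and $\varepsilon\in(0,1/2]$, there are $C$ and $B_0$ for which the following hold whenever $B\ge B_0$ and $k\ge\sqrt B$.*

1. *There are at least $\exp(fN-Ck\sqrt B)$ balanced plans in which every district has diameter at most $C\sqrt B$.*
2. *There are at most $\exp(fN+Ck\sqrt B)$ plans in all.*
3. *For $t\ge B^{3/4+\varepsilon}$, there are at most $\exp(fN-2kt^2/B^{1+\varepsilon})$ plans with $D\ge t$.*

Since $k\sqrt B=N/\sqrt B$, the exponential growth rate tends to $f$ as $B\to\infty$, whatever the populations and the tolerance.

A plan is determined by its cut edges, and for small $c$ there are fewer than $e^{fN/2}$ sets of at most $cN$ edges. Hence a typical plan has average district perimeter of order $B$. Typical districts are therefore as far from compact as possible by perimeter, yet they are geographically local.

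### 2.4 The Method of Proof

Away from the points where three districts meet, a plan can be recorded with two colors. We cut the state into blocks of side at most about $\sqrt B$ that avoid these points. The cutting changes the logarithm of the count by about $\sqrt B$ per district.

Within a block, we fix all colors except at certain precincts, called switches, each of which joins either two red regions or two blue regions. The admissible settings of the switches are spanning forests of an auxiliary graph. We show that this graph is usually two-dimensional at all but very small scales.

Long districts force long branches in the forest. A random walk estimate shows that a diameter of $t$ lowers the logarithm of the count by about $t^2/B$ per district. This outweighs the cost of cutting when $t$ exceeds $B^{3/4}$.

### 2.5 Comparison with Existing Results

The closest work is that of Donnay and Kahle (2023). They bound the number of divisions of the $n\times n$ square grid into $n$ equal districts between two exponentials in $n^2$, and show that most have large perimeter. Frieze and Pegden (2023) give subexponential samplers for districts of bounded size. Polynomial-time samplers are known for nearly shortest boundaries (Pegden and Sevekari, 2023) and for the spanning tree distribution on grids with a fixed number of districts (Cannon *et al.*, 2024). None of these controls the spatial extent of large, uniformly random districts.

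Theorem 1 can also be read as a statement about a melt of branched polymers. Two-dimensional melts are predicted to segregate, with exponent $1/2$ (de Gennes, 1979). For a single self-avoiding walk, sublinear diameter was proved by Duminil-Copin and Hammond (2013), by different methods.

Several ingredients have classical sources. The link between dense loops and spanning trees goes back to Kasteleyn (1963). Our local modifications follow the pattern arguments of Kesten (1963) and the hole-filling argument of Duminil-Copin *et al.* (2014). The frames in Lemma 1 resemble the patching of Arora (1998), and the weighted energy estimate is a discrete form of the method of Agmon (1982).

## 3 Electoral Outcomes

We now turn to the seat counts that simulation is meant to estimate.

### 3.1 Seat Shares under Compactness Constraints

Let $y:[0,1]^2\to[0,1]$ be continuous. Precinct $v$ casts $p_v$ votes, of which a fraction $y(v/n)$ go to a given party. The party wins a district when it has more than half of the votes there. Let $S(c)$ be the fraction of the population living in precincts with $y(v/n)>c$.

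The compactness index of Fryer and Holden (2011), which Fifield *et al.* adopt, is proportional to

$$
I(\mathbf v)=\sum_{i=1}^k\ \sum_{v,w\in V_i}p_vp_w\|v-w\|^2,
$$

where $\|v-w\|$ is the distance between precinct centers. We allow any nonnegative, nonincreasing weight $h(I)$. This includes a hard cap, a Gibbs penalty at any temperature, and no compactness requirement.

**Theorem 3.** *Fix $W$, $y$, and $\varepsilon,\eta\in(0,1/2]$. There is $n_0$, depending only on these, such that the following holds for $n\ge n_0$. Suppose that*

1. *$k\ge N^{1/3+\varepsilon}$;*
2. *$\Omega$ is a set of plans containing all balanced plans, and all its districts have population within $\eta\bar p/4$ of $\bar p$;*
3. *$\mathbf v$ is drawn from $\Omega$ with probability proportional to $h(I(\mathbf v))$, where $h\ge0$ is nonincreasing and some plan has positive weight.*

*Then, with probability at least $1-\exp(-k^{2-\varepsilon})$,*

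$$
S(\tfrac12+\eta)-\eta\ \le\ \frac{\text{seats won}}{k}\ \le\ S(\tfrac12-\eta)+\eta .
$$

### 3.2 An Example

Take unit populations and $n$ districts of exactly $n$ precincts. Let $y$ depend only on the first coordinate $a$, with $y=\frac12+(a-0.6)$ for $a\ge0.6$ and $y=\frac12+(a-0.6)/10$ otherwise. The party receives about 56% of the votes but leads in only 40% of the state.

The plan whose districts are the rows gives this party every seat. By Theorem 3, for large $n$, all but a fraction $\exp(-n^{2-\varepsilon})$ of the plans give it close to 40% of the seats. Thus the penalty for geographic concentration studied by Chen and Rodden (2013) arises here from contiguity and equal population alone.

## 4 Concluding Remarks

The uniform distribution is the simplest benchmark for redistricting and among the hardest to simulate. On hexagonal maps with many districts, we have shown that its districts are local and that its seat share can be read from the political geography.

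Our results fall short of the expected truth. We conjecture that the average diameter of a balanced plan is of order $\sqrt B$, so that the seat formula holds whenever $k\to\infty$. Proving this would require counting plans much more precisely than Theorem 2 does. The results are also asymptotic, with constants too large for use on actual states. Finally, Lemma 3 uses the hexagonal geometry, so the square grid and irregular precinct maps remain open.

## A Supplementary Appendix

We use two standard results (see Lyons and Peres, 2016).

- The effective resistance between any two vertices of a $u\times u$ grid, $u\ge2$, is $O(\log u)$.
- Fix a set of roots meeting every component of a finite multigraph. From the other vertices, in any order, run a random walk until it hits a root or an earlier path, and keep its loop-erasure. The result is uniform among spanning forests with exactly one root per tree (Wilson, 1996).

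The letters $C$ and $c$ denote positive constants that may change from line to line.

### A.1 Proof of Theorems 1 and 2

#### A.1.1 Definitions

A *box* is a product of two integer intervals. Its *border* consists of its first and last rows and columns. Its other precincts are *interior*. The *depth* of a precinct is its distance from the border.

Color a box red and blue. A *cluster* is a connected component of one color. The coloring is *anchored* if every cluster meets the border. Let $Y(a,b)$ be the number of anchored colorings of an $a\times b$ box, and set

$$
f=\inf_{a,b\ge1}\frac{\log Y(a,b)}{ab}.
$$

If the even rows are alternately all red and all blue, every coloring of the odd rows is anchored. Hence $\frac12\log2\le f\le\log2$.

The *pattern* of an anchored coloring records the colors of the border precincts and which of them share a cluster. The *span* of a cluster is the largest distance between two of its border precincts. The *stretch* $\Phi$ is the sum of all spans. It depends only on the pattern and is at most the number of precincts in the box.

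For an interior precinct $v$, let $2\alpha(v)$ be the number of color changes around its six neighbors. When $\alpha(v)\ge1$, the neighbors form $\alpha(v)$ red *arcs* and $\alpha(v)$ blue arcs. A *flip* recolors an interior precinct with $\alpha=1$. We use three elementary facts.

**(F1)** A path through a flipped precinct can be rerouted along an arc of its neighbors. Hence flips keep a coloring anchored and preserve its pattern.

**(F2)** In an anchored coloring, no closed walk of one color winds around a precinct of the other. In particular, different red arcs of a red precinct $v$ cannot be joined by a red path avoiding $v$.

**(F3)** Let $Q$ be a finite connected set of precincts. Its neighbors contain a simple cycle winding around it. If its complement has a finite component, called a hole, then $Q$ contains a cycle winding around the hole. If there is no hole, following the outline of $Q$ lists its neighbors as a closed walk. A neighbor $v$ occurs in this walk once for each maximal run of neighbors of $v$ in $Q$.

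#### A.1.2 Lemmas

A *tile* is a coloring of a box in which both colors are connected, the bottom row is red, and the top row is blue. Tiles of equal height placed side by side form a tile.

**Lemma 1.** *Every anchored coloring of $R=[1,a]\times[1,b]$ extends to a tile on $[-1,a+2]\times[-1,b+3]$. Moreover,*

$$
e^{fab}\le Y(a,b)\le e^{f(a+4)(b+5)}. \tag{1}
$$

**Proof.** Surround $R$ by a rectangular layer of blue precincts, and then by a layer of red ones. Blue is now connected. For each red cluster $Q$ of $R$, choose a horizontal or vertical neighbor of $Q$ in the blue layer, and call it the spoke of $Q$. A precinct of this layer has at most two neighbors in $R$, and these are adjacent. So a spoke touches no red cluster of $R$ but its own.

Recolor the spokes red one at a time. When its turn comes, the spoke of $Q$ has two red arcs. One lies in $Q$. The other consists of two precincts of the outer layer and possibly earlier spokes beside it. Since $Q$ has no hole, (F3) joins the two blue arcs by a blue walk around $Q$ that avoids the spoke. Thus blue stays connected, and at the end red is connected too.

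Add a blue top row and recolor $(a+1,b+2)$ blue. This joins the new row to the blue corner $(a+1,b+1)$. Red stays connected, because each spoke has two neighbors in the outer layer. We have obtained a tile.

The lower bound in (1) is the definition of $f$. For the upper bound, an array of tiles is anchored, and the restriction of an anchored coloring to a smaller box is anchored. Hence, for all $a',b'$,

$$
Y(a,b)^{a'b'}\le Y\big((a+4)a',(b+5)b'\big)\le Y(a',b')^{(a+4)(b+5)}.
$$

Take logarithms, divide by $a'b'$, and take the infimum. □

Now let $L$ be a set of pairwise nonadjacent interior precincts. A *switch* is a precinct of $L$ with $\alpha=2$. Recoloring switches does not change which precincts are switches. The colorings of the box therefore fall into *classes*, whose members differ only at switches.

The *pieces* of a class are the monochromatic components left after deleting the switches. Let $H$ be the multigraph whose vertices are the red pieces. Each switch is an edge of $H$, joining the pieces that contain its two red arcs.

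**Lemma 2.** *Suppose a class contains an anchored coloring. A coloring in this class is anchored if and only if its red switches form a spanning forest of $H$ in which every tree has a piece meeting the border.*

**Proof.** Necessity follows from (F2). Conversely, suppose the red switches form such a forest. Then every red cluster meets the border.

If some blue cluster does not, a simple red cycle winds around it. Because the red switches form a forest, this cycle enters and leaves each of its switches through the same arc. Rerouting along these arcs gives a closed red walk that has no switches and still winds around the blue cluster. That cluster contains a precinct that is not a switch. The walk and this precinct have the same colors throughout the class, which contradicts (F2) for its anchored member. □

Let $x$ and $z$ lie in one red cluster. A *pinch* is an interior red precinct, other than $x$ and $z$, that has $\alpha=2$ and lies on every red path between them. By (F1), a flip cannot create or destroy a pinch at distance two or more from the flipped precinct.

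**Lemma 3.** *In an anchored coloring, let $\Lambda_0$ be a connected set that contains a blue precinct and meets every red path from $x$ to $z$. Let $\Lambda$ be the set of precincts within distance $10$ of $\Lambda_0$. If $\Lambda$ is interior and contains neither $x$ nor $z$, then some sequence of flips in $\Lambda$ produces a pinch in $\Lambda$.*

**Proof.** Flip red precincts of $\Lambda$ to blue for as long as possible. Afterward, each red precinct of $\Lambda$ either has $\alpha\ge2$ or is *full*, meaning that all its neighbors are red.

We claim that a full precinct $u$ within distance $8$ of $\Lambda_0$ has no full neighbor. Suppose first that $u$ has a neighbor $v$ that is not full. The red arc of $v$ containing $u$ also contains their two common neighbors. Since $\alpha(v)\ge2$, the other three neighbors of $v$ are blue, red, blue. So the two common neighbors are not full either. Continuing around $u$, none of its neighbors is full. For general $u$, walk from $u$ to a blue precinct, staying within distance $8$ of $\Lambda_0$. The case just treated applies to the last precinct in the initial run of full precincts. That precinct has no full neighbor, so it is $u$ itself.

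Let $\gamma$ be a shortest red path from $x$ to $z$. Call a precinct of $\gamma$ *separating* if $\gamma$ enters and leaves it through different red arcs. By (F2), it then lies on every red path from $x$ to $z$. If a precinct of $\gamma$ in $\Lambda$ is neither full nor separating, its two neighbors on $\gamma$ are the ends of a red arc of three precincts.

Take consecutive precincts $v,w$ of $\gamma$ with $v\in\Lambda_0$, and suppose neither is separating. If neither is full, their three-precinct arcs have the same middle precinct, which gives a shortcut for $\gamma$. If one is full, the other is not, and the full one cannot be the end of an arc of the other. Both cases are impossible. So there is a separating precinct $v_0$ within distance $1$ of $\Lambda_0$.

Let $v_1,v_2,v_3$ follow $v_0$ on $\gamma$. If $\alpha(v_i)=3$, both common neighbors of $v_i$ and $v_{i+1}$ are blue, so $v_{i+1}$ is separating. Hence one of $v_0,\dots,v_3$ is a pinch unless all four have $\alpha=3$.

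In that case, let $b$ be the blue neighbor of $v_1$ between $v_0$ and $v_2$. Colors alternate around $v_0$ and $v_2$, so $b$ has five consecutive red neighbors $q,v_0,v_1,v_2,q'$. Its sixth neighbor is blue, since the coloring is anchored. We have $v_3\ne q'$, because otherwise alternation around $v_3$ would make that sixth neighbor red. Flip $b$ to red. Now $v_2$ has exactly two red arcs, $\{v_1,b,q'\}$ and $\{v_3\}$, and is a pinch. □

**Lemma 4.** *Fix $\delta\in(0,1/20]$, let $r$ be large, and put $s=\lceil r^\delta\rceil$. Fix a box with sides at most $r$ and a pattern with $\Phi>r^{3/2}$. There is a choice of $L$ such that at least half of the anchored colorings with this pattern have the following property: whenever a piece contains a precinct $x$ of depth at least $2s$, it lies within distance $s$ of $x$.*

**Proof.** Choose a coloring with this pattern uniformly at random. Put $m=\lceil(\log r)^{2/3}\rceil$, and let $R'$ be the box of precincts of depth at least $s$.

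*Step 1: monochromatic balls are unlikely.* Both colors occur in $R'$, since otherwise $\Phi\le2r+4rs$. Suppose some ball of radius $m$ centered in $R'$ is red. By moving its center within $R'$, we find such a ball that also has a blue precinct at distance $m+1$. Fix the center and take it as the origin.

Some precinct $w$ at distance $m$ can be flipped. Indeed, any non-corner precinct of this ring that has a blue neighbor will do. If there is none, some corner has exactly one blue neighbor. After a rotation, both coordinates of $w$ are nonpositive. Flip $w$, and then a shortest path from $w$ to the origin. Next flip the spine $(i,0)$, $1\le i\le m/3$, and then the teeth $(4i,j)$, $1\le 4i,j\le m/3$, each in increasing order.

Now any subset of the precincts $(4i+1,2j)$ with $1\le4i,2j<m/3$ can be flipped. This gives $2^{cm^2}$ colorings with the same pattern. Each determines the original, which is recovered by making the ball red. So the probability of a monochromatic ball of radius $m$ centered in $R'$ is at most $2r^22^{-cm^2}=o(1)$.

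*Step 2: short barriers exist.* Fix $x$ of depth at least $2s$ and $z$ with $d(x,z)=s$. Suppose they share a red cluster. Consider a ring $w_1,w_2,\dots$ around $x$, with radius in $[s/4,3s/4]$, all of whose precincts are within distance $m$ of blue.

Color the exterior of the box blue, so that blue is connected. Join each $w_i$ to a fixed blue base point by a path $\pi_i$ of length at most $m$, followed by a blue path. The routes from $w_i$ and $w_{i+1}$, with the edge $w_iw_{i+1}$, form a closed walk avoiding $x$ and $z$. These closed walks sum to the ring. So one of them has different winding numbers around $x$ and $z$.

For that $i$, every red path from $x$ to $z$ meets $\Lambda_0=\pi_i\cup\pi_{i+1}$. Lemma 3 now creates a pinch by flips in a connected set of $O(m)$ precincts, all within distance $m+10$ of the ring.

*Step 3: pinches are plentiful.* Let $\mathcal B$ be the event that no ball of radius $m$ centered in $R'$ is monochromatic, that $x$ and $z$ share a red cluster, and that there are at most $\sqrt s$ pinches. Fix $K\ge s/(100m)$ rings as in Step 2, with radii $2m+30$ apart. Put $\ell=\lceil12/\delta\rceil$.

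Given a coloring in $\mathcal B$, choose any $\ell$ of the rings and apply Step 2 to each in turn. The spacing ensures that a modification affects neither the hypothesis at another ring nor a pinch already created. The result has at most $\sqrt s+C\ell m\le2\sqrt s$ pinches.

To recover the original coloring and the chosen rings, it suffices to specify the $\ell$ created pinches, the modified connected sets containing them, and the old colors on these sets. Therefore

$$
\Pr(\mathcal B)\le\big(2\sqrt s\,C^m\big)^\ell\Big/\binom K\ell\le r^{-5}.
$$

*Step 4: choosing $L$.* Mark each precinct independently with probability $1/2$. Let $L$ consist of the marked interior precincts with no marked neighbor. Among $\sqrt s$ pinches, at least $\sqrt s/19$ are pairwise at distance three or more. So $L$ misses them all with probability at most $(1-2^{-7})^{\sqrt s/19}$.

A pinch in $L$ is a switch, and it prevents $x$ and $z$ from sharing a piece. Take a union bound over both colors and at most $r^4$ pairs $(x,z)$. The stated property then holds with probability $1-o(1)$ over the coloring and $L$, so some fixed $L$ works. □

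#### A.1.3 The Cost of Stretch

**Proposition 1.** *Fix $\varepsilon\in(0,1/2]$ and let $r$ be large. In a box $R$ with sides at most $r$, the number of anchored colorings with a given pattern of stretch $\Phi$ is at most*

$$
\exp\Big(f|R|+r^{1+\varepsilon}-\frac{\Phi^2}{r^{2+\varepsilon}}\Big).
$$

**Proof.** For $\Phi\le r^{3/2}$ this follows from (1), so assume $r^{3/2}<\Phi\le r^2$. By symmetry, assume the red spans sum to at least $\Phi/2$. Apply Lemma 4 with $\delta=\varepsilon/10$. Fix a class that has the property in that lemma and contains a coloring with our pattern. Discard the loops of $H$, and call a precinct *deep* if its depth is at least $2s$. Set

$$
u=\Big\lceil\frac{r^2s^5}{\Phi}\Big\rceil,\qquad
\theta=\frac1{us^4},\qquad
M=\Big\lceil30rs+\frac{2\Phi^2}{r^2s^{10}}\Big\rceil .
$$

Note that $2\le u\le r$ and $sM=o(\Phi)$.

*Step 1: roots.* We attach a nonempty set $Z(v)$ of red pieces to each deep precinct $v$.

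- If $v$ lies in a red piece, $Z(v)$ consists of that piece.
- If $v$ is a switch, $Z(v)$ consists of its endpoints.
- If $v$ lies in a blue piece $Q$, then $Z(v)$ consists of the red pieces adjacent to $Q$ and the endpoints of the switches adjacent to $Q$.

In the last case, $Q$ has no hole by (F2). By (F3), its neighbors form a closed walk of red precincts and switches, with no two switches consecutive. Thus, in every case, $Z(v)$ is connected in $H$ through switches within distance $s+1$ of $v$. The sets attached to adjacent precincts intersect. Choose one piece $P(v)\in Z(v)$.

Declare as *roots* the red pieces containing a precinct of depth at most $4s$, and the pieces $P(v)$ for deep $v\in u\mathbb Z^2$. Pieces of the first kind lie at depth at most $5s$, so together they contain at most $24rs$ precincts. There are at most $M$ roots. Every red piece not of the first kind has diameter at most $s$.

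*Step 2: a Poincaré inequality.* For a function $g$ on the vertices of $H$, let $\mathcal E(g)$ be the sum of its squared differences over edges. We claim that if $g$ vanishes on the roots, then

$$
\sum_P\deg(P)\,g(P)^2\le Cu^2s^4\log r\cdot\mathcal E(g). \tag{2}
$$

Define $\tilde g(v)=g(P(v))$ for deep $v$, and $\tilde g=0$ elsewhere in $\mathbb Z^2$. This function vanishes on $u\mathbb Z^2$ and at depth $2s$. For adjacent deep $v,w$, the pieces $P(v)$ and $P(w)$ are joined by a path of $O(s^2)$ switches within distance $s+2$ of $v$. Cauchy–Schwarz gives

$$
\sum_{v\sim w}\big(\tilde g(v)-\tilde g(w)\big)^2\le Cs^4\mathcal E(g).
$$

Divide $\mathbb Z^2$ into $u\times u$ squares, each containing a zero of $\tilde g$. The resistance bound shows that $\sum_v\tilde g(v)^2$ is at most $Cu^2\log r$ times the left side above. Finally, $\deg(P)\le6|P|$, and $\tilde g=g(P)$ on each non-root piece $P$. This proves (2).

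*Step 3: random walks stop nearby.* Choose a representative precinct in each non-root piece, and measure distances between such pieces by their representatives. Adjacent non-root pieces are within distance $3s$. Start a random walk on $H$ at a non-root piece $X$, and let $X^*$ be its last position before hitting a root. We claim that

$$
\mathbb E\,e^{\theta d(X,X^*)}\le2r^4. \tag{3}
$$

Let $g(P)$ be the expected number of visits to $P$ before hitting a root, divided by $\deg(P)$, with $g=0$ on the roots. Off the roots, the graph Laplacian of $g$ is the indicator of $X$. The walk enters the roots through a given edge at $P$ with probability $g(P)$.

Put $\psi(P)=e^{\theta d(X,P)}$ off the roots and $\psi=1$ on them. Expanding the square and summing by parts gives

$$
\mathcal E(\psi g)=g(X)+\sum_{\text{edges }PP'}g(P)g(P')\big(\psi(P)-\psi(P')\big)^2 .
$$

Only edges between non-roots contribute. On these, $(\psi(P)-\psi(P'))^2\le C\theta^2s^2\psi(P)\psi(P')$. Applying (2) to $\psi g$ bounds the sum by

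$$
C\theta^2u^2s^6\log r\cdot\mathcal E(\psi g)\le\tfrac12\mathcal E(\psi g).
$$

Hence $\mathcal E(\psi g)\le2g(X)$.

Every vertex is joined to a root by at most $r^2$ edges. So any function $\varphi$ vanishing on the roots satisfies $\max\varphi^2\le r^2\mathcal E(\varphi)$. Since $\mathcal E(g)=g(X)$, we get $g(X)\le r^2$, and then $\max\psi g\le2r^2$. Summing over the at most $r^2$ edges into the roots proves (3).

*Step 4: counting forests.* Let $\mathcal F$ be the set of forests in Lemma 2, so $|\mathcal F|$ is the number of anchored colorings in the class. Let $\mathcal T$ be the set of spanning forests with exactly one root per tree.

Deleting at most $M$ edges turns any member of $\mathcal F$ into a member of $\mathcal T$. Adding at most $M$ edges turns any member of $\mathcal T$ into a member of $\mathcal F$. Fix one such map in each direction. Each is at most $(r^2+1)^M$-to-one.

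Suppose $F\in\mathcal F$ has our pattern, and let $T\in\mathcal T$ be its image. In each tree of $F$, take the path between the pieces containing two border precincts that realize its span. These paths are vertex-disjoint. Removing the roots and the deleted edges leaves at most $2M$ segments. They lie in different components of $T$ with its roots removed.

By the triangle inequality and the size bounds in Step 1, the end-to-end distances of the segments sum to at least

$$
\Phi/2-CsM\ge\Phi/4.
$$

In each of these components, let $E_i$ be the vertex joined in $T$ to a root. Let $X_i$ be the end of the segment farther from $E_i$. Then the branches of $T$ from the $X_i$ are disjoint outside the roots, and

$$
\sum_i d(X_i,E_i)\ge\Phi/8 .
$$

We bound the probability of this configuration for a uniform member of $\mathcal T$. There are at most $(r^2+1)^{2M}$ choices for the list $(X_i)$. Fix one, and begin Wilson's algorithm with independent walks from the $X_i$. If the branches are disjoint, each walk reaches a root before any earlier branch, and $E_i=X_i^*$. By (3) and Markov's inequality, the probability is at most $(2r^4)^{2M}e^{-\theta\Phi/8}$.

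The fraction of $\mathcal F$ with our pattern is therefore at most

$$
\exp\big(CM\log r-\theta\Phi/8\big)\le\exp\Big(Crs\log r-\frac{\Phi^2}{32r^2s^9}\Big).
$$

Here we used $\theta\Phi\ge\Phi^2/(2r^2s^9)$ and $\log r=o(s)$.

Sum over the classes under consideration. They contain at least half of the colorings with our pattern. By (1), they contain at most $\exp(f|R|+Cr)$ anchored colorings. Since $s=\lceil r^{\varepsilon/10}\rceil$, the proposition follows. □

#### A.1.4 Upper Bounds on the Number of Plans

We prove parts 2 and 3 of Theorem 2. Put $r=\lceil\sqrt B\rceil$.

A *junction* of a plan is a triangle of mutually adjacent precincts from three different districts. If there are $J$ junctions, their incidence graph with the districts is simple, bipartite and planar. Hence $3J\le2(J+k)$, and $J\le2k$.

Mark one precinct in each junction and one in each district. Cut the state after every $r$th row and every $r$th column. Within each resulting box, make every column that contains a marked precinct a box of its own. This gives at most $4k+6k=10k$ *blocks*, with sides at most $r$. The number of possible divisions into blocks is at most $2^{n\lceil n/r\rceil}\le e^{Ckr}$.

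No block contains a junction, so each of its triangles has zero or two cut edges. The block therefore has a red and blue coloring whose bichromatic edges are exactly its cut edges. This coloring is anchored. Indeed, a cluster missing the border would be an entire district, but every district has a marked precinct on the border of a block.

The plan is determined by the blocks, their colorings, and which of the $O(kr)$ edges between blocks are cut. By (1), there are at most $\exp(fN+Ckr)$ plans. This is part 2.

Two precincts of a district are joined by a sequence of distinct clusters, consecutive ones touching at border precincts. The first and last clusters have diameter at most $2r$. Crossing any other cluster covers a distance at most its span. Since each block has at most $4r$ clusters,

$$
kD\le\sum_{\text{blocks}}\Phi+Ckr .
$$

If $D\ge t\ge B^{3/4+\varepsilon}$, then $\sum\Phi\ge kt/2$. By Cauchy–Schwarz, $\sum\Phi^2\ge kt^2/40$.

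Each block has at most $(8r)^{4r}$ patterns. Proposition 1 therefore bounds the number of plans with $D\ge t$ by

$$
\exp\Big(fN+Ckr^{1+\varepsilon}-\frac{kt^2}{40r^{2+\varepsilon}}\Big)
\le\exp\Big(fN-\frac{2kt^2}{B^{1+\varepsilon}}\Big)
$$

for large $B$. This is part 3. □

#### A.1.5 Construction of Balanced Plans

We prove part 1 of Theorem 2. Constants may now depend on $W$.

*Cells.* List the precincts row by row. Cut the list into strips that hold the population of $2\lceil\sqrt k\rceil$ districts each, letting the last strip absorb the remainder. Relist each strip column by column, from bottom to top, and cut it into *cells* that hold the population of two districts. If $k$ is odd, the last cell holds one. Make all cuts so that the cumulative population after $j$ districts lies in $[j\bar p,j\bar p+W)$.

Each cell contains a box, its *core*, formed by its complete columns and the complete rows of its strip. Both sides of the core lie between $c\sqrt B$ and $C\sqrt B$. The rest of the cell, its *fringe*, has $O(\sqrt B)$ precincts.

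The cell is connected. This is because, within a strip, the top precinct of a column is adjacent to the next column and the bottom precinct is adjacent to the previous one. Fix a spanning forest of the cell rooted at the precincts of its core.

*Splitting a cell.* We split each two-district cell into a connected red district and a connected blue district. By our choice of cuts, both meet the balance requirement if the red population lies in a prescribed interval $[\tau,\tau+W)$. Here $\tau$ is within $W$ of half the cell's population.

Reserve the first $A$ columns of the core, where $A$ is a constant chosen below. Take any anchored coloring of the rest, and consider reversing its colors to the right of a vertical cut. As the cut moves from one end to the other, the red population minus the blue population is negated, in steps of $O(\sqrt B)$. So some cut, with at least five columns on each side, makes this difference $O(\sqrt B)$. Perform that reversal.

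Both sides of the cut are anchored. By Lemma 1, we can turn each into a tile by overwriting its four outer columns and five outer rows.

In the reserved columns, color the bottom row red and everything else blue. Give each fringe precinct the color of its root. Both colors are now connected in the cell. Outside the reserved columns, their populations differ by at most $C_1\sqrt B$, where $C_1$ does not depend on $A$.

Turn the reserved precincts red one at a time, column by column from the bottom, omitting the first column and the top row. Both colors remain connected, and the fringe is unaffected. For $A$ large enough, the red population begins below $\tau$ and ends above it. It increases in steps of at most $W$, so at some stage it lies in $[\tau,\tau+W)$. Stop there.

*Counting.* The starting coloring can be recovered from the result, the position of the cut, and $O(\sqrt B)$ overwritten colors. By (1), a cell $Q$ thus has at least $\exp(f|Q|-C\sqrt B)$ admissible splittings.

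A one-district cell is used as it is. This costs $O(B)$ in the exponent, which is $O(k\sqrt B)$ because $k\ge\sqrt B$. Multiplying over the cells gives the required count. Every district lies in one cell and so has diameter $O(\sqrt B)$. This completes the proof of Theorem 2. □

#### A.1.6 Deduction of Theorem 1

If $k<\sqrt B$, then $D\le2n=2\sqrt{kB}<t$, and the event is empty. Otherwise, divide the bound in part 3 of Theorem 2 by the bound in part 1. The result follows because $Ck\sqrt B\le kt^2/B^{1+\varepsilon}$ for large $B$. □

### A.2 Proof of Theorem 3

Constants may depend on $W$, $y$, $\eta$ and $\varepsilon$. Let $\bar y_i$ be the party's vote share in $V_i$, and define

$$
\Delta=\frac1{k\bar p}\sum_i\sum_{v\in V_i}p_v\,\big|y(v/n)-\bar y_i\big| .
$$

Let $\rho$ be the fraction of the population living in districts that the party wins. By Markov's inequality,

$$
S(\tfrac12+\eta)-\Delta/\eta\ \le\ \rho\ \le\ S(\tfrac12-\eta)+\Delta/\eta .
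$$

The seat share differs from $\rho$ by at most $\eta/4$. Call a plan *exceptional* if it violates the conclusion of the theorem. An exceptional plan thus has $\Delta>\eta^2/2$.

By uniform continuity, $|y(v/n)-y(w/n)|\le\eta^2/4+C\|v-w\|^2/n^2$. Averaging over pairs in each district gives

$$
\Delta\le\frac{\eta^2}4+\frac{C\,I}{k\bar p^2n^2}.
$$

We also have $I\le Ck\bar p^2nD$. Hence every exceptional plan satisfies

$$
I\ge ck\bar p^2n^2\qquad\text{and}\qquad D\ge cn. \tag{4}
$$

Apply Theorem 2 with $\varepsilon/3$ in place of $\varepsilon$. If $B<B_0$, then $D\le B_0$, so there are no exceptional plans for large $n$. Suppose $B\ge B_0$. The hypothesis $k\ge N^{1/3+\varepsilon}$ gives $B\le k^2$ and, for large $n$, $cn\ge B^{3/4+\varepsilon/3}$.

The plans in part 1 of Theorem 2 belong to $\Omega$ and have $I\le Ck\bar p^2B=C\bar p^2n^2$. By (4) and the monotonicity of $h$, each weighs at least as much as any exceptional plan when $n$ is large. The probability of an exceptional plan is therefore at most the count in part 3, with $t=cn$, divided by the count in part 1. This is at most

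$$
\exp\Big(-\frac{c^2kn^2}{B^{1+\varepsilon/3}}\Big)
=\exp\Big(-\frac{c^2k^2}{B^{\varepsilon/3}}\Big)
\le\exp\big(-k^{2-\varepsilon}\big). \qquad\square
$$
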